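# Short Proofs for Local Edge Differentially Private $k$-Core Decomposition and Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Mundra, Papamanthou, Shun, and Liu give two main guarantees under local edge differential privacy, one for $k$-core decomposition and one for triangle counting. We give short, self-contained proofs of both, using simpler algorithms.

For core numbers, every node repeatedly publishes a private $h$-index of its neighbors' previous values. An induction and a double count give a $(2+\eta, O(\log^2 n/\varepsilon))$-approximation in $O(\log n)$ rounds. This saves a factor $\log D_{\max}$ in both error and rounds, where $D_{\max}$ is the maximum degree.

For triangles, no core decomposition is needed. A two-round unbiased estimator has error $O(\sqrt n\,d+\sqrt{C_4})$ for fixed $\varepsilon$, where $d$ is the degeneracy and $C_4$ is the number of 4-cycles. This implies the original bound with a hidden constant of order $1/\varepsilon$. We show that no algorithm achieves a constant of smaller order.

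## 1 Introduction

Core numbers and triangle counts describe the dense parts of a network, and publishing them exactly can reveal individual edges. Under *local edge differential privacy* (LEDP), each node keeps its adjacency list and sends only randomized messages to an untrusted coordinator. Mundra, Papamanthou, Shun, and Liu [MPSL25] state two main results in this model. Here $\eta>0$ is a constant, and the remaining notation is defined in Section 2.

**Theorem A** ([MPSL25, Section 3]). *There is an $\varepsilon$-LEDP algorithm with $O(\log n\log D_{\max})$ rounds whose core estimates are $(2+\eta,\,O(\log D_{\max}\log^2 n/\varepsilon))$-approximate with high probability. It also outputs a low out-degree ordering of the same quality.*

**Theorem B** ([MPSL25, Section 4]). *There is an $\varepsilon$-LEDP algorithm that, with high constant probability, estimates the triangle count up to a factor $1+\eta$ and an additive error*
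$$O\Big(\frac{\sqrt n\,d\log^3 n}{\varepsilon^2}+\sqrt{\vec C_4}\Big).\tag{1}$$
*Here $\vec C_4$ counts the oriented 4-cycles under the ordering of Theorem A.*

The original proof of Theorem A modifies a level data structure with degree thresholds and bias terms, re-establishes its invariants, and invokes the approximation theorem of [DLR+22]. The proof of Theorem B builds on all of this. It then estimates the maximum out-degree, truncates adjacency lists, and conditions on whether truncation occurs.

We reach both guarantees with different algorithms, and neither proof depends on the other.

- **Core numbers (Theorem 3.5).** One update rule is repeated $O(\log n)$ times. There are no levels, groups, thresholds, or bias terms, and privacy follows by adding up budgets. The result is stronger than Theorem A.
- **Triangles (Theorem 4.3 and Corollary 4.5).** Nodes are sorted by noisy degree, and each node scales its noise to its own out-degree. Nothing is truncated, so given the ordering the error is a sum of independent centered variables. A counting lemma then gives (1) for *every* low out-degree ordering at once, although the algorithm does not compute one.
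- **The constant in Theorem B (Proposition 4.6).** Bound (1) is false, for every algorithm, if its hidden constant is required to be independent of $\varepsilon$. The constant must be $\Omega(1/\varepsilon)$, and we prove (1) with constant $O(1/\varepsilon)$.

| | As stated in [MPSL25] | This paper |
|---|---|---|
| $k$-core, error | $O(\log D_{\max}\log^2 n/\varepsilon)$ | $O(\log^2 n/\varepsilon)$ |
| $k$-core, rounds | $O(\log n\log D_{\max})$ | $O(\log n)$ |
| Triangles, error for fixed $\varepsilon$ | $O(\sqrt n\,d\log^3 n+\sqrt{\vec C_4})$ | $O(\sqrt n\,d\log^{3/2} n+\sqrt{\vec C_4})$ |
| Triangles, rounds | $O(\log n\log D_{\max})$ | $2$ |

*Table 1: Additive errors and numbers of rounds.*

### 1.1 Related Work

Dhulipala et al. [DLR+22] gave the first LEDP core decomposition, with factor $2+\eta$ and additive error $O(\log^3 n/\varepsilon)$, including a version with $O(\log n)$ rounds. The multidimensional sparse vector technique [DLL23, DHL+25] lowers the additive error to $O(\log n/\varepsilon)$. It gives factor $2+\eta$ in $O(\log^2 n)$ rounds, or factor $1$ with possibly $\Omega(n)$ rounds. That error is smaller than ours. However, those algorithms use more rounds, and their nodes keep secret noise between rounds. They therefore need a privacy proof for the whole transcript, in place of the budget sum used in [MPSL25] and here.

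Without privacy, the $h$-index iteration is due to Montresor, De Pellegrini, and Miorandi [MDM13]; see also [LZZS16]. Chan, Sozio, and Sun [CSS21] showed that logarithmically many rounds give factor $2+\eta$, and a similar peeling argument appears in [GLM19]. Lemma 3.4 is a version of that argument with additive slack. We make each step private with the exponential mechanism [MT07], as is done for quantiles [Smi11]. Our observation is that the resulting errors do not accumulate over rounds.

Counting triangles with two true edges and one noisy edge is due to Imola, Murakami, and Chaudhuri [IMC21, IMC22], who also related the variance to $C_4$. Unbiased noisy edges are used in [ELRS23]. The closest work to Section 4 is by Hillebrand, Suppakitpaisarn, and Shibuya. In [HSS24] they sort by noisy degree and apply the Chiba–Nishizeki inequality [CN85], and our Lemma 4.2 is the argument of their Theorem 13. Their algorithm counts each triangle at its middle node and truncates adjacency lists. Its error bound for fixed $\varepsilon$ is $O(\sqrt{nd^3}+\sqrt{ndD_{\max}})$. In [HSS23] they release local counts using the smooth sensitivity method of [NRS07], as we do. We combine these ingredients, count each triangle at its earliest node, and add the comparison of 4-cycle counts in Lemma 4.4.

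Chen and Peng [CP26] recently obtained error $O(n^{3/2}/\varepsilon^3)$ on all graphs. Given a public degree bound $D$, they obtain $\widetilde O(\sqrt n\,D)$ for fixed $\varepsilon$. These bounds beat (1) on dense graphs. Neither they nor the bound of [HSS24] imply (1), as a star shows.

## 2 Preliminaries

The input is a simple undirected graph $G=(V,E)$ with $V=[n]$ and $m$ edges. Node $v$ holds its neighbor set $N(v)$. Throughout, $\varepsilon\in(0,1]$, and accuracy statements assume $m\ge1$. *With high probability* means with probability at least $1-n^{-c}$, for any chosen constant $c\ge 1$.

**Definition 2.1** (LEDP, as in [MPSL25]). A *$\delta$-local randomizer* ($\delta$-LR) maps a neighbor set and public information to a public message, using fresh randomness. Adding or removing one neighbor may change the probability of any set of messages by a factor of at most $e^{\delta}$. An interactive algorithm is *$\varepsilon$-LEDP* if it accesses $G$ only through local randomizers and, for every edge, the parameters of all randomizers run by its two endpoints sum to at most $\varepsilon$.

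It therefore suffices that each node spends at most $\varepsilon/2$.

### 2.1 Privacy Tools

We use three standard sources of noise, with a parameter $\gamma\in(0,1/2]$.

**Laplace noise** [DMNS06]. Let $L$ have density $\frac\gamma2e^{-\gamma|x|}$. Then $\mathbb E|L|=1/\gamma$, and $\deg(v)+L$ is a $\gamma$-LR.

**Randomized response** [War65]. We use a rescaled form. For a bit $A$, let $\mathrm{RR}(A)$ equal $1/\gamma$ with probability $(1+\gamma A)/2$, and $-1/\gamma$ otherwise. Its mean is $A$ and its variance is at most $1/\gamma^2$. Flipping $A$ changes each probability by a factor of at most $1/(1-\gamma)\le e^{2\gamma}$.

**Heavy-tailed noise.** Let $Z$ have density $\frac32(1+|z|)^{-4}$, a variant of the densities in [NRS07, HT24]. Then $\mathbb EZ=0$ and $\mathbb EZ^2=3\int_0^\infty z^2(1+z)^{-4}\,dz=1$. For $f\in\mathbb R$ and $s>0$, the density of $f+sZ$ at $y$ is
$$\frac{3s^3}{2(s+|y-f|)^4}.\tag{2}$$

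### 2.2 Problem Definitions

The *$\kappa$-core* is the largest induced subgraph in which all degrees are at least $\kappa$. The *core number* $k(v)$ is the largest $\kappa$ such that the $\kappa$-core contains $v$. The *degeneracy* is $d=\max_v k(v)$. Estimates $\hat k$ are *$(\phi,\zeta)$-approximate* if $k(v)-\zeta\le\hat k(v)\le\phi k(v)+\zeta$ for all $v$.

An ordering $\pi$ of $V$ orients each edge toward its later endpoint. It is a *$(\phi,\zeta)$-approximate low out-degree ordering* if all out-degrees are at most $\phi d+\zeta$.

Let $T$ and $C_4$ be the numbers of triangles and of (not necessarily induced) 4-cycles. A 4-cycle is *oriented* if two opposite nodes of the cycle both point to the other two. We write $\vec C_4(\pi)$ for the number of such cycles.

The following classical ordering is used only in the analysis.

**Lemma 2.2** (Peeling Order [MB83]). *There is an ordering of $V$ in which core numbers are nondecreasing and every $v$ has at most $k(v)$ later neighbors. In particular, $m\le nd$.*

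*Proof.* For $\kappa=0,1,\dots$, start from the $\kappa$-core and delete nodes of current degree at most $\kappa$, one at a time, for as long as possible. No node of the $(\kappa+1)$-core can be the first of that core to be deleted, and all surviving nodes have degree above $\kappa$. So exactly the $(\kappa+1)$-core survives, and the deleted nodes have core number $\kappa$. List the nodes in order of deletion. ∎

## 3 $k$-Core Decomposition using a Private $h$-Index

The *$h$-index* of a list is the largest integer $h\ge0$ such that at least $h$ entries are at least $h$. If nodes added noise to an $h$-index in every round, the values could drift further each time. We instead choose a value for which the defining *counts* are nearly right.

### 3.1 Algorithm Description

In round $t$, node $v$ publishes an integer $x_t(v)$. Given the previous round's values, the loss of a candidate $j$ is
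$$\ell_{v,t}(j)=\max\Big\{\,j-\big|\{u\in N(v):x_{t-1}(u)\ge j\}\big|,\ \ \big|\{u\in N(v):x_{t-1}(u)>j\}\big|-j\,\Big\}.$$

> **Algorithm 3.1: Core Numbers and Ordering**
>
> Set $R=\lfloor\log_{1+\eta}n\rfloor+1$, $\gamma=\varepsilon/(4R)$, and $x_0(v)=n$ for all $v$.
>
> **Nodes.** In round $t=1,\dots,R$, each $v$ publishes $x_t(v)\in\{0,\dots,n-1\}$, choosing $j$ with probability proportional to $e^{-\gamma\ell_{v,t}(j)}$.
>
> **Coordinator.** Output $\hat k(v)=x_R(v)$. Let $K=\max_v x_R(v)$. Order the nodes by the first round $t$ in which $x_t(v)\le K$, breaking ties by ID.

### 3.2 Theoretical Analysis

#### Privacy Guarantees

**Lemma 3.1.** *Algorithm 3.1 is $\varepsilon$-LEDP.*

*Proof.* Fix the public values $x_{t-1}$. Adding or removing a neighbor changes every loss by at most $1$. Each weight, and the sum of the weights, thus changes by a factor of at most $e^\gamma$. Each message is therefore a $2\gamma$-LR, and each node spends $2\gamma R=\varepsilon/2$. ∎

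#### Approximation Guarantees

Let $\beta=\gamma^{-1}\ln(Rn^{c+2})=O(\log^2n/\varepsilon)$.

**Lemma 3.2.** *With probability at least $1-n^{-c}$, the following hold for all $v$ and all $1\le t\le R$.*

- **(I1)** *At most $x_t(v)+\beta$ neighbors $u$ of $v$ have $x_{t-1}(u)>x_t(v)$.*
- **(I2)** *At least $x_t(v)-\beta$ neighbors $u$ of $v$ have $x_{t-1}(u)\ge x_t(v)$.*

*Proof.* Together the two statements say that $\ell_{v,t}(x_t(v))\le\beta$. Fix $x_{t-1}$, and let $h\le n-1$ be the $h$-index of the values of $v$'s neighbors. At least $h$ of these values are at least $h$, and by maximality at most $h$ of them exceed $h$. So $h$ has loss at most $0$ and weight at least $1$. The candidates with loss above $\beta$ have total weight at most $ne^{-\gamma\beta}=1/(Rn^{c+1})$. Take a union bound over the $nR$ messages. ∎

Assume (I1) and (I2) from now on. The rest of the argument is deterministic.

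**Lemma 3.3.** *For all $v$ and $t$, we have $x_t(v)\ge k(v)-\beta$.*

*Proof.* This holds for $t=0$. Node $v$ has at least $k(v)$ neighbors in the $k(v)$-core, and by induction each of them has $x_{t-1}(u)\ge k(v)-\beta$. If $x_t(v)<k(v)-\beta$, then more than $x_t(v)+\beta$ neighbors have $x_{t-1}(u)>x_t(v)$. This contradicts (I1). ∎

**Lemma 3.4.** *For all $v$, we have $x_R(v)\le(2+\eta)k(v)+\beta$.*

*Proof.* Fix an integer $\kappa\ge0$ and let
$$S_t=\{v: k(v)\le\kappa\ \text{ and }\ x_t(v)>(2+\eta)\kappa+\beta\}.$$
We must show that $S_R$ is empty. Let $t\ge1$ and $v\in S_t$. By (I2), more than $(2+\eta)\kappa$ neighbors $u$ have $x_{t-1}(u)\ge x_t(v)$. At most $\kappa$ of them follow $v$ in the peeling order. The others precede $v$, so they have core number at most $\kappa$ and lie in $S_{t-1}$.

Thus every node of $S_t$ has more than $(1+\eta)\kappa$ earlier neighbors in $S_{t-1}$, while every node of $S_{t-1}$ has at most $\kappa$ later neighbors. If $S_t\neq\emptyset$, counting these edges gives
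$$(1+\eta)\kappa|S_t|<\kappa|S_{t-1}|,$$
which also forces $\kappa>0$. In all cases $|S_t|\le|S_{t-1}|/(1+\eta)$, so $|S_R|\le n(1+\eta)^{-R}<1$. ∎

**Theorem 3.5.** *Algorithm 3.1 is $\varepsilon$-LEDP and uses $O(\log n)$ rounds. With high probability, its core estimates and its ordering are $(2+\eta,\,O(\log^2n/\varepsilon))$-approximate. In particular, Theorem A holds.*

*Proof.* By Lemmas 3.1–3.4, only the ordering remains. Let $t$ be the first round with $x_t(v)\le K$. Since $x_R(v)\le K<n=x_0(v)$, we have $1\le t\le R$. Every neighbor $u$ placed after $v$ has $x_{t-1}(u)>K\ge x_t(v)$. By (I1) there are at most $K+\beta$ such neighbors, and $K+\beta\le(2+\eta)d+2\beta$ by Lemma 3.4. ∎

## 4 Triangle Counting using Noisy Degrees

In [MPSL25], every node adds noise proportional to the *maximum* out-degree, which is why a core decomposition is needed there. If each node's noise follows its own out-degree, only the *sum of squared* out-degrees matters. Sorting by degree already controls this sum.

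### 4.1 Algorithm Description

For a pair $e$ of distinct nodes, let $A_e=1$ if $e\in E$, and $A_e=0$ otherwise. All noise variables are independent and distributed as in Section 2.1.

> **Algorithm 4.1: Triangle Counting**
>
> Set $\gamma=\varepsilon/20$.
>
> **Nodes, round 1.** Each $v$ publishes $\deg(v)+L_v$, and $Y_{\{v,u\}}=\mathrm{RR}(A_{\{v,u\}})$ for every $u>v$. Let $\sigma$ be the ordering by increasing noisy degree, with ties broken by ID.
>
> **Nodes, round 2.** Let $N^+(v)$ be the set of neighbors after $v$ in $\sigma$, and let $r_v=|N^+(v)|$. Each $v$ publishes only the number $f_v+s_vZ_v$, where
> $$f_v=\sum_{e\subseteq N^+(v),\ |e|=2}Y_e,\qquad s_v=\frac{r_v+1/\gamma}{\gamma^2}.$$
>
> **Coordinator.** Output $\widetilde T=\sum_v(f_v+s_vZ_v)$.

### 4.2 Theoretical Analysis

#### Privacy Guarantees

**Lemma 4.1.** *Algorithm 4.1 is $\varepsilon$-LEDP.*

*Proof.* One neighbor affects at most one randomized response of a node, so round 1 costs each node $\gamma+2\gamma$.

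For round 2, fix $\sigma$ and $Y$, and give $v$ one more neighbor. Nothing changes if that neighbor precedes $v$. Otherwise $(f,s)=(f_v,s_v)$ becomes $(f',s')$, where $f'$ has $r_v$ additional terms of absolute value $1/\gamma$. Hence
$$|f'-f|+(s'-s)\le r_v/\gamma+1/\gamma^2=\gamma s.$$
So $1\le s'/s\le e^\gamma$. For any $y$, the numbers $s+|y-f|$ and $s'+|y-f'|$ are both at least $s$ and differ by at most $\gamma s$. They too are within a factor $e^\gamma$ of each other. By (2), the two output densities are within a factor $e^{3\gamma+4\gamma}$. Each node spends $10\gamma=\varepsilon/2$ in total. ∎

#### Approximation Guarantees

We first bound $Q=\sum_v r_v^2$.

**Lemma 4.2** (after [CN85, HSS24]). $\mathbb E\,Q\le2m(d+1/\gamma)$.

*Proof.* If $v$ precedes $u$ in $\sigma$, then $\deg(v)\le\deg(u)+|L_u|+|L_v|$. Therefore
$$Q\le\sum_v\sum_{u\in N^+(v)}\deg(v)\le\sum_{\{u,v\}\in E}\big(\min\{\deg(u),\deg(v)\}+|L_u|+|L_v|\big).$$
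Bound each minimum by the degree of the endpoint that comes first in the peeling order. Each node is used at most $d$ times, so the minima sum to at most $d\sum_w\deg(w)=2md$. The noise terms have total expectation $2m/\gamma$. ∎

**Theorem 4.3.** *Algorithm 4.1 satisfies $\mathbb E\,\widetilde T=T$ and*
$$\operatorname{Var}\widetilde T\le\frac{6n(d+1/\gamma)^2}{\gamma^4}+\frac{2C_4}{\gamma^2}.$$
*Hence, with any desired constant probability below $1$,*
$$|\widetilde T-T|=O\Big(\frac{\sqrt n\,(d+1/\varepsilon)}{\varepsilon^2}+\frac{\sqrt{C_4}}{\varepsilon}\Big).$$

*Proof.* Condition on $\sigma$. This fixes every $s_v$ and leaves the law of $(Y,Z)$ unchanged. For a pair $e$, let $a_e$ be the number of common neighbors that precede both nodes of $e$. Every triangle has one earliest node, so $T=\sum_ea_eA_e$. Thus
$$\widetilde T-T=\sum_ea_e(Y_e-A_e)+\sum_vs_vZ_v,$$
a sum of independent centered terms. This proves unbiasedness.

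Next, $\sum_e\binom{a_e}2=\vec C_4(\sigma)\le C_4$ and $\sum_ea_e=\sum_v\binom{r_v}2\le Q$. So $\sum_ea_e^2\le2C_4+Q$, and
$$\mathbb E\big[(\widetilde T-T)^2\mid\sigma\big]\le\frac{2C_4+Q}{\gamma^2}+\sum_v\frac{(r_v+1/\gamma)^2}{\gamma^4}\le\frac{2C_4}{\gamma^2}+\frac{3Q+2n/\gamma^2}{\gamma^4}.$$
Average over $\sigma$. By Lemma 4.2 and $m\le nd$, we have $3\,\mathbb EQ+2n/\gamma^2\le6n(d+1/\gamma)^2$. The last claim is Chebyshev's inequality. ∎

To recover Theorem B, we compare $C_4$ with $\vec C_4$.

**Lemma 4.4.** *If an ordering $\pi$ has maximum out-degree $\Delta$, then $C_4\le6\vec C_4(\pi)+\frac32m\Delta$.*

*Proof.* For a pair $e$, let $a_e$, $b_e$, and $c_e$ count its common neighbors that lie before, between, and after its two nodes in $\pi$. Let $W=\sum_ea_e$. This counts pairs of edges leaving a common node, so $W\le m\Delta/2$.

For $i=2,3,4$, let $N_i$ count the 4-cycles whose earliest node is opposite their $i$-th earliest node. Counting cycles by a pair $e$ of opposite nodes gives
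$$N_2=\vec C_4(\pi)=\sum_e\binom{a_e}2=\sum_e\binom{c_e}2,\qquad N_3=\sum_ea_eb_e,\qquad N_4=\sum_ea_ec_e=\sum_e\binom{b_e}2.$$
Nonnegative integers satisfy $xy\le\binom x2+\binom y2+x$, because the difference is $(x-y)(x-y+1)/2\ge0$. Hence $N_4\le2N_2+W$ and $N_3\le N_2+N_4+W\le 3N_2+2W$. Adding up, $C_4=N_2+N_3+N_4\le6N_2+3W$. ∎

**Corollary 4.5** (Theorem B). *With any desired constant probability below $1$, Algorithm 4.1 satisfies*
$$|\widetilde T-T|=O\Big(\frac{\sqrt n\,d\log^{3/2}n}{\varepsilon^2}+\frac{\sqrt n}{\varepsilon^3}+\frac{\sqrt{\vec C_4(\pi)}}{\varepsilon}\Big)$$
*simultaneously for all orderings $\pi$ with maximum out-degree $O(d+\log^3n/\varepsilon)$. These include the orderings of Theorems A and 3.5. In particular, (1) holds with hidden constant $O(1/\varepsilon)$ and no multiplicative error.*

*Proof.* For such an ordering, $m\Delta\le nd\Delta=O(nd^2\log^3n/\varepsilon)$. Substitute Lemma 4.4 into Theorem 4.3. ∎

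#### Dependence on $\varepsilon$

The proofs of Theorems A and B are now complete. We close by explaining why the constant in (1) depends on $\varepsilon$. The variance calculation in [MPSL25] introduces the factor $\big((e^{\varepsilon/4}+1)/(e^{\varepsilon/4}-1)\big)^2=\Theta(\varepsilon^{-2})$ and then omits it from the total. This is harmless for fixed $\varepsilon$. A standard divergence argument for local privacy (cf. [DJW13]) shows that the factor cannot be avoided.

**Proposition 4.6.** *Let $\varepsilon\le1/2$ and $\phi\ge1$. For arbitrarily large $n$, there are two $n$-node graphs of degeneracy $2$, with the same number $C_4=\Omega(\varepsilon^2n^2)$ of 4-cycles, for which the following holds. If, on each of them, an $\varepsilon$-LEDP algorithm outputs a value in $[T/\phi-\zeta,\ \phi T+\zeta]$ with probability at least $2/3$, then $\zeta\ge\sqrt{C_4}/(4\phi\varepsilon)$.*

*Proof.* Let $q=\lfloor1/(4\varepsilon^2)\rfloor\ge1/(8\varepsilon^2)$ and $p\ge3$. Let $G_0$ consist of $q$ disjoint copies of $K_{2,p}$. Obtain $G_1$ by joining the two nodes of degree $p$ in each copy. Both graphs have $n=q(p+2)$, degeneracy $2$, and $C_4=q\binom p2$. Their triangle counts are $0$ and $qp$.

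Two distributions whose likelihood ratio lies in $[e^{-\delta},e^\delta]$ have Kullback–Leibler divergence at most $\delta^2/2$ [BS16]. Only the endpoints of the $q$ new edges have different neighbor sets, and each differs in one element. For each new edge, the parameters of its endpoints' randomizers sum to at most $\varepsilon$, so their squares sum to at most $\varepsilon^2$. By the chain rule, the divergence of the transcript on $G_1$ from that on $G_0$ is at most $q\varepsilon^2/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

If $\zeta<qp/(2\phi)$, the output is at most $\zeta$ with probability at least $2/3$ on $G_0$ and at most $1/3$ on $G_1$. This is a contradiction. Finally, $qp\ge\sqrt{2qC_4}\ge\sqrt{C_4}/(2\varepsilon)$. ∎

Fix $\varepsilon$ and let $n\to\infty$ on these graphs. The first term of (1) is $o(\sqrt{C_4})$, and $\vec C_4\le C_4$. So the constant in (1) must be $\Omega(1/\varepsilon)$, matching Corollary 4.5.

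The proposition concerns only the 4-cycle term. Corollary 4.5 attains the first term of (1) with an absolute constant when $\varepsilon\ge1/(d\log^3n)$. For smaller $\varepsilon$, our term $\sqrt n/\varepsilon^3$ is larger, and we do not know whether it can be removed.

## 5 Conclusion

Both guarantees of [MPSL25] follow from short direct arguments. For core numbers, an $h$-index with approximately correct counts can be iterated without drift. For triangles, noise scaled to each node's out-degree removes the need for both core decomposition and truncation. Our results are theoretical, and we have not compared these algorithms with the implementations in [MPSL25].

## References

- [BS16] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CN85] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.
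- [CP26] X. Chen and P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038.
- [CSS21] T.-H. H. Chan, M. Sozio, and B. Sun. Distributed approximate $k$-core decomposition and min-max edge orientation: breaking the diameter barrier. *J. Parallel Distrib. Comput.*, 2021.
- [DHL+25] L. Dhulipala, M. Henzinger, G. Z. Li, Q. C. Liu, A. R. Sricharan, and L. Zhu. Near-optimal differentially private graph algorithms via the multidimensional AboveThreshold mechanism. ESA 2025.
- [DJW13] J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
- [DLL23] L. Dhulipala, G. Z. Li, and Q. C. Liu. Near-optimal differentially private $k$-core decomposition. arXiv:2312.07706.
- [DLR+22] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu. Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs. FOCS 2022.
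- [DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [ELRS23] T. Eden, Q. C. Liu, S. Raskhodnikova, and A. Smith. Triangle counting with local edge differential privacy. ICALP 2023.
- [GLM19] M. Ghaffari, S. Lattanzi, and S. Mitrović. Improved parallel algorithms for density-based network clustering. ICML 2019.
- [HSS23] Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya. Communication cost reduction for subgraph counting under local differential privacy via hash functions. arXiv:2312.07055.
- [HSS24] Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya. Cycle counting under local differential privacy for degeneracy-bounded graphs. arXiv:2409.16688.
- [HT24] R. Hladík and J. Tětek. Smooth sensitivity revisited: towards optimality. Preprint, 2024.
- [IMC21] J. Imola, T. Murakami, and K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.
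- [IMC22] J. Imola, T. Murakami, and K. Chaudhuri. Communication-efficient triangle counting under local differential privacy. USENIX Security 2022.
- [LZZS16] L. Lü, T. Zhou, Q.-M. Zhang, and H. E. Stanley. The H-index of a network node and its relation to degree and coreness. *Nature Communications*, 2016.
- [MB83] D. Matula and L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 1983.
- [MDM13] A. Montresor, F. De Pellegrini, and D. Miorandi. Distributed $k$-core decomposition. *IEEE Trans. Parallel Distrib. Syst.*, 2013.
- [MPSL25] P. Mundra, C. Papamanthou, J. Shun, and Q. C. Liu. Practical and accurate local edge differentially private graph algorithms. arXiv:2506.20828.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
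- [Smi11] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. STOC 2011.
- [War65] S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.*, 1965.
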